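\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\eu}{\mathrm{e}}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\J}{\boldsymbol{\mathsf{J}}}

\begin{document}
\title{The Poincar\'e Lower Bound on the MMSE\\ via Jensen's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits a lower bound of Zieder, Dytso and Cardone on the minimum mean squared error (MMSE) for observations drawn from an exponential family. First, a one-line application of Jensen's inequality is shown to bound the increments of the information density in terms of the estimation error. This inequality is then used to prove the lower bound, in its full generality, without appealing to Tweedie's formula or differentiating under an integral. The same inequality, combined with Fatou's lemma, shows that the bound is tight for Gaussian noise of large variance. This second proof needs no exponential moment estimates, and it extends the tightness result from sub-Gaussian inputs to all inputs that have a mean.
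\end{abstract}

\section{Introduction}
Many classical lower bounds on the minimum mean squared error (MMSE) require the input to have a density. Zieder, Dytso and Cardone~\cite{ZDC} found a bound that applies to any input distribution. It concerns an input $\X\in\mathcal{X}\subseteq\R^d$ and an observation $\Y\in\mathcal{Y}\subseteq\R^k$ with conditional density
\begin{equation}
f_{\Y|\X}(\y|\x)=h(\y)\,\eu^{\langle\x,\T(\y)\rangle-\phi(\x)},
\label{eq:model}
\end{equation}
that is, an exponential family with base measure $h\ge0$, sufficient statistic $\T$ and log-partition function $\phi$.

The main theorem of~\cite{ZDC} bounds the MMSE from below by the conditional variance of the information density, provided that the channel satisfies a Poincar\'e inequality. A companion theorem shows that the bound is tight in the high-noise regime for Gaussian noise and sub-Gaussian inputs. In this work, we derive both theorems from one elementary inequality.

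\subsection{Related Work}
Three lines of work bear on our proofs.

The \emph{first} concerns the bound itself. Polyanskiy and Verd\'u applied the Gaussian Poincar\'e inequality to the logarithm of an output density~\cite[proof of Thm.~7]{PV}, and Dytso, Poor and Shamai obtained the MMSE bound for Gaussian noise~\cite{DPS}. The general result is~\cite[Thm.~2]{ZDC}. Its proof quotes Tweedie's formula~\cite{Robbins}, computes from it the gradient of the information density, inverts the Jacobian of $\T$ to obtain a representation of the MMSE, and then bounds that representation. The extension to non-canonical families in~\cite{Mohajer} follows the same route.\footnote{See also the journal paper~\cite{DCZ}, whose text we have not examined. Our comparisons refer to the proofs in~\cite{ZDC} and~\cite{Mohajer}.} The analytic work on this route lies in Tweedie's formula, whose usual proof differentiates a mixture density under the integral sign.

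The \emph{second} concerns the high-noise regime. The proof of~\cite[Thm.~3]{ZDC} finds a pointwise limit from Jensen's inequality and the cumulant generating function of $\X$. An appendix then uses sub-Gaussianity to construct an integrable majorant, so that the limit can be moved inside the variance. We instead pair an estimate of the limit inferior with the bound $\mmse(\X|\Y)\le\Var(\X)$. This pattern is familiar from proofs that the MMSE is continuous at zero signal-to-noise ratio; see, e.g.,~\cite[Prop.~4]{MDC}.

The \emph{third} concerns convexity. Our use of Jensen's inequality is classical. It is the supporting-hyperplane inequality for a log-Laplace transform~\cite{Brown}, and it is the step that makes the EM algorithm monotone~\cite{DLR}. For Gaussian noise, concavity of the information density was obtained in~\cite{DPS} from derivative identities. What we add is the observation that this inequality can replace both the derivative identities and the moment estimates described above.

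\subsection{Contributions and Outline}
Section~\ref{sec:main} states the inequality for the information density (Theorem~\ref{thm:tangent}). From it, the section derives the lower bound under exactly the hypotheses of~\cite{ZDC} (Theorem~\ref{thm:bound}) and its high-noise tightness under a weaker hypothesis (Theorem~\ref{thm:tight}). Section~\ref{sec:proof} proves Theorem~\ref{thm:tangent} and illustrates it with an example. No result of~\cite{ZDC} is used. Beyond basic calculus and measure theory, we quote only the Gaussian Poincar\'e inequality, and only to check that Gaussian noise meets the hypotheses of Theorem~\ref{thm:bound}.

\subsection{Notation}
Vectors are in boldface and logarithms are natural. We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. The columns of the $k\times d$ matrix $\J(\y)$ are the gradients of the components of $\T$ at $\y$. When $\J$ has full column rank, $\J^{+}=(\J^{\mathsf T}\J)^{-1}\J^{\mathsf T}$, and $\sigma_{\min}(\J^{+})$ is the least of its $d$ singular values. These are the reciprocals of the singular values of $\J$, so that
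\begin{equation}
\sigma_{\min}(\J^{+})=1/\|\J\|.
\label{eq:sv}
\end{equation}
We let $\mmse(\X|\Y)=\inf_{\mathbf g}\E[\|\X-\mathbf g(\Y)\|^2]$. When this is finite, the posterior mean exists almost surely and attains the infimum. For a vector, $\Var(\X)=\E[\|\X-\E[\X]\|^2]$. We use the convention $0\cdot\infty=0$.

\section{A Short Proof of the Lower Bound}
\label{sec:main}
Under~\eqref{eq:model}, the output density is $f_\Y=hq$, where
\begin{equation*}
q(\y)=\E\big[\eu^{\langle\X,\T(\y)\rangle-\phi(\X)}\big].
\end{equation*}
The function $q$ is positive, and it is finite $P_\Y$-almost everywhere. The factor $h$ cancels from the information density $\iota=\log(f_{\Y|\X}/f_\Y)$, which leaves
\begin{equation}
\iota(\x;\y)=\langle\x,\T(\y)\rangle-\phi(\x)-\log q(\y).
\label{eq:iota}
\end{equation}
It also cancels from the posterior: when $q(\y)<\infty$,
\begin{equation}
P_{\X|\Y=\y}(\mathrm{d}\x)=\frac{\eu^{\langle\x,\T(\y)\rangle-\phi(\x)}}{q(\y)}\,P_\X(\mathrm{d}\x).
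\label{eq:bayes}
\end{equation}
We denote the mean of~\eqref{eq:bayes} by $\m(\y)$. Since $P_\Y$ and all the distributions $P_{\Y|\X=\x}$ have the same null sets, the phrase ``almost every $\y$'' is unambiguous.

Both of our proofs rest on the next result, whose one-line derivation is given in Section~\ref{sec:proof}.

\begin{theorem}
\label{thm:tangent}
Let $\y\in\mathcal{Y}$ be such that $q(\y)<\infty$ and $\m(\y)$ exists. Then, for all $\x\in\mathcal{X}$ and $\y'\in\mathcal{Y}$,
\begin{equation}
\iota(\x;\y')-\iota(\x;\y)\le\langle\x-\m(\y),\,\T(\y')-\T(\y)\rangle.
\label{eq:tangent}
\end{equation}
\end{theorem}

We will use~\eqref{eq:tangent} in two ways. Taking $\y'$ close to $\y$ gives the lower bound. Taking $\y$ and $\y'$ to be two independent observations of the same input gives its tightness.

\subsection{Poincar\'e Inequality}
Let $\mathcal{A}$ be a class of real functions on $\mathcal{Y}$ that have partial derivatives, and let $\kappa(\x)\ge0$. The Poincar\'e inequality for $P_{\Y|\X=\x}$ with respect to $(\mathcal{A},\kappa(\x))$ is the statement that, for all $f\in\mathcal{A}$,
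\begin{equation}
\kappa(\x)\Var(f(\Y)|\X=\x)\le\E\big[\|\nabla f(\Y)\|^2\,\big|\,\X=\x\big].
\label{eq:poincare}
\end{equation}
If $P_{\Y|\X=\x}=\mathcal{N}(\x,\sigma^2\mathsf{I}_k)$, then~\eqref{eq:poincare} holds with $\kappa(\x)=1/\sigma^2$ for every continuously differentiable $f:\R^k\to\R$. This is the Gaussian Poincar\'e inequality~\cite[Thm.~3.20]{BLM}.

\subsection{The Lower Bound on the MMSE}
We now prove the main theorem of~\cite{ZDC}.

\begin{theorem}
\label{thm:bound}
Let $\X$ have any distribution, and suppose that:
\begin{enumerate}
\item each $P_{\Y|\X=\x}$, $\x\in\mathcal{X}$, has the density~\eqref{eq:model} and satisfies~\eqref{eq:poincare} with respect to $(\mathcal{A},\kappa(\x))$;
\item $\iota(\x;\cdot)\in\mathcal{A}$ whenever $\kappa(\x)>0$;
\item $\sigma_{\min}(\J(\y)^{+})\ge\rho\ge0$ for all $\y\in\mathcal{Y}$.
\end{enumerate}
Then,
\begin{equation*}
\mmse(\X|\Y)\ge\rho^2\,\E\big[\kappa(\X)\Var(\iota(\X;\Y)|\X)\big].
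\end{equation*}
\end{theorem}

\begin{IEEEproof}
We may assume that the MMSE is finite, so that Theorem~\ref{thm:tangent} applies at almost every $\y$. Fix $\x$ with $\kappa(\x)>0$. The two sides of~\eqref{eq:tangent} agree at $\y'=\y$. Their difference therefore has an extremum there, and their gradients agree:\footnote{The gradients exist by conditions 2) and 3). The set $\mathcal{Y}$ need not be open. It is enough that $\y$ be approached from both sides by points of $\mathcal{Y}$ along each coordinate line, and this holds for almost every $\y\in\mathcal{Y}$ by the one-dimensional Lebesgue density theorem and Fubini's theorem.}
\begin{equation}
\nabla_\y\iota(\x;\y)=\J(\y)(\x-\m(\y)).
\label{eq:grad}
\end{equation}
Hence,
\begin{align*}
&\rho^2\kappa(\x)\Var(\iota(\x;\Y)|\X=\x)\\
&\quad\stackrel{\rm(a)}{\le}\E\big[\rho^2\|\J(\Y)(\x-\m(\Y))\|^2\,\big|\,\X=\x\big]\\
&\quad\stackrel{\rm(b)}{\le}\E\big[\|\x-\m(\Y)\|^2\,\big|\,\X=\x\big],
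\end{align*}
where (a) is~\eqref{eq:poincare} for $f=\iota(\x;\cdot)$, and (b) holds because, by~\eqref{eq:sv}, condition 3) says that $\rho\|\J(\y)\|\le1$. The resulting inequality is trivial when $\kappa(\x)=0$. Averaging it over $\x\sim P_\X$ proves the theorem.
\end{IEEEproof}

\begin{remark}
Identity~\eqref{eq:grad} is~\cite[Prop.~2]{ZDC}, and step (a) is shared with the earlier proofs. Here,~\eqref{eq:grad} is just the first-order condition for~\eqref{eq:tangent}, so no exchange of derivative and integral has to be justified, and $h$ need only be measurable. Moreover, $\J$ is never inverted. Thus, condition 3) can be replaced by $\rho\|\J(\y)\|\le1$, with no assumption on the rank.
\end{remark}

\subsection{Tightness in the High-Noise Regime}
Consider now the model
\begin{equation}
\Y=\X+\sigma\Z,
\label{eq:gauss}
\end{equation}
with $\Z\sim\mathcal{N}(\mathbf{0},\mathsf{I}_k)$ independent of $\X$. It has the form~\eqref{eq:model} with $\T(\y)=\y/\sigma^2$, so that we can take $\rho=\sigma^2$. As a Gaussian convolution, $f_\Y$ is positive and smooth, and hence $\iota(\x;\cdot)$ is smooth. Theorem~\ref{thm:bound} therefore applies with $\kappa=1/\sigma^2$ and gives
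\begin{equation}
L_\sigma:=\sigma^2\,\E\big[\Var(\iota(\X;\Y)|\X)\big]\le\mmse(\X|\Y).
\label{eq:L}
\end{equation}
The next theorem contains~\cite[Thm.~3]{ZDC}, since a sub-Gaussian vector has a mean.

\begin{theorem}
\label{thm:tight}
In the model~\eqref{eq:gauss}, suppose that $\E[\|\X\|]<\infty$. Then,
\begin{equation*}
\lim_{\sigma\to\infty}L_\sigma=\lim_{\sigma\to\infty}\mmse(\X|\Y)=\Var(\X),
\end{equation*}
whether $\Var(\X)$ is finite or infinite.
\end{theorem}

\begin{IEEEproof}
Since $L_\sigma\le\mmse(\X|\Y)\le\Var(\X)$, it suffices to show that $\liminf_{\sigma\to\infty}L_\sigma\ge\Var(\X)$.

Write $\m_\sigma$ for the posterior mean. For fixed $\x$ and $\z$, Bayes' rule gives, as $\sigma\to\infty$,
\begin{equation}
\m_\sigma(\x+\sigma\z)
=\frac{\E\big[\X\,\eu^{-\frac12\|\z+(\x-\X)/\sigma\|^2}\big]}{\E\big[\eu^{-\frac12\|\z+(\x-\X)/\sigma\|^2}\big]}
\to\E[\X].
\label{eq:mean}
\end{equation}
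The limit holds by dominated convergence, because the exponential is at most $1$ and tends to the constant $\eu^{-\|\z\|^2/2}$.

Let $\Y'=\X+\sigma\Z'$, where $\Z'$ is a copy of $\Z$ independent of $(\X,\Z)$, and set
\begin{equation*}
D_\sigma=\sigma\big(\iota(\X;\Y')-\iota(\X;\Y)\big).
\end{equation*}
Applying Theorem~\ref{thm:tangent} at $\Y'$ and at $\Y$, we obtain
\begin{equation*}
\langle\X-\m_\sigma(\Y'),\Z'-\Z\rangle\le D_\sigma\le\langle\X-\m_\sigma(\Y),\Z'-\Z\rangle.
\end{equation*}
By~\eqref{eq:mean}, both bounds converge pointwise to $\langle\X-\E[\X],\Z'-\Z\rangle$, and hence so does $D_\sigma$. Therefore,
\begin{align*}
\liminf_{\sigma\to\infty}L_\sigma
&\stackrel{\rm(a)}{=}\liminf_{\sigma\to\infty}\tfrac12\,\E[D_\sigma^2]\\
&\stackrel{\rm(b)}{\ge}\tfrac12\,\E\big[\langle\X-\E[\X],\Z'-\Z\rangle^2\big]
\stackrel{\rm(c)}{=}\Var(\X),
\end{align*}
where (a) is the identity $\Var(U)=\frac12\E[(U'-U)^2]$ for independent copies $U$ and $U'$, applied conditionally on $\X$; (b) is Fatou's lemma; and (c) holds because $\Z'-\Z\sim\mathcal{N}(\mathbf{0},2\mathsf{I}_k)$ is independent of $\X$.
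\end{IEEEproof}

\begin{remark}
The bound~\eqref{eq:L} already supplies one direction of the limit, and Fatou's lemma supplies the other without a majorant for $D_\sigma^2$. This is why the exchange lemma~\cite[Lemma~1]{ZDC}, the appendix that proves it, and the sub-Gaussian hypothesis can all be dropped.
\end{remark}

\section{Proof of Theorem~\ref{thm:tangent} and an Illustration}
\label{sec:proof}
\begin{IEEEproof}[Proof of Theorem~\ref{thm:tangent}]
Let $\mathbf{t}=\T(\y')-\T(\y)$. Then,
\begin{equation*}
\frac{q(\y')}{q(\y)}
\stackrel{\rm(a)}{=}\E\big[\eu^{\langle\X,\mathbf{t}\rangle}\,\big|\,\Y=\y\big]
\stackrel{\rm(b)}{\ge}\eu^{\langle\m(\y),\mathbf{t}\rangle},
\end{equation*}
where (a) is~\eqref{eq:bayes} and (b) is Jensen's inequality. By~\eqref{eq:iota}, the left side of~\eqref{eq:tangent} equals $\langle\x,\mathbf{t}\rangle-\log(q(\y')/q(\y))$, and so it is at most $\langle\x-\m(\y),\mathbf{t}\rangle$.
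\end{IEEEproof}

\subsection{Example: Normal Observation with a Gamma Prior}
To see what Theorem~\ref{thm:tangent} says in a concrete case, take the model of~\cite[Sec.~III-A]{ZDC}. There, $f_{Y|X}(y|x)=\sqrt{x/\pi}\,\eu^{-xy^2}$, so that $T(y)=-y^2$, and $X$ is gamma distributed with shape $\alpha$ and rate $\beta$. By~\eqref{eq:bayes}, the posterior is gamma with shape $\alpha+\frac12$ and rate $\beta+y^2$. Thus,
\begin{align*}
m(y)&=\frac{\alpha+\frac12}{\beta+y^2},\\
\iota(x;y)&=-xy^2+\big(\alpha+\tfrac12\big)\log(\beta+y^2)+c(x),
\end{align*}
where $c(x)$ does not depend on $y$. With $u=(\beta+y'^2)/(\beta+y^2)$, inequality~\eqref{eq:tangent} reduces to $\log u\le u-1$. Identity~\eqref{eq:grad} reflects the fact that these two functions of $u$ have the same slope at $u=1$.

\end{document}
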